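# Conformal Selection Under Model Misspecification: The Minimax Loss of Power

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much power must be lost when a selection rule is learned, under false discovery rate (FDR) control, from a working model that may be wrong. The benchmark is the best rule, randomized or not, that uses regions from a class of Vapnik–Chervonenkis dimension $d$, each nonempty region capturing qualified units of probability at least $r$. For a fixed FDR level $a$ and fixed $r$, we construct a randomized procedure that controls the FDR in finite samples for i.i.d. data from any distribution. With a labeled sample of order $n$, its expected number of true selections per test unit falls short of the benchmark by at most order $(d/n)^{2/3}+n^{-1/2}$. No margin, smoothness or specification condition is needed. When $4\le d\le n$, $r\le(1-a)/2$ and the test sample is large, this rate is minimax optimal for every class. The classical rate $(d/n)^{1/2}$ remains unavoidable under the marginal FDR and, for some classes, for all procedures that return a region from the class, including empirical power maximization.

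## 1 Introduction

Conformal selection identifies units whose unobserved outcomes exceed a threshold while controlling the FDR (Jin and Candès, 2023). Its validity does not depend on the quality of the prediction model, but its power does. Qin, Liu, Li and Huang (2025) recast the task as a Neyman–Pearson problem for the covariates and studied likelihood ratio rules under a correctly specified model. For a misspecified model, they proposed maximizing the empirical power over the model parameters subject to an empirical FDR constraint. Their analysis is asymptotic. It leaves open how close any procedure can come to the best rule in the model, and whether empirical power maximization is the right way to get there.

Existing answers are of square-root order or rely on assumptions about the distribution. Scott, Bellala and Willett (2009) analyzed FDR-constrained empirical risk minimization and obtained errors of order $(\text{complexity}/n)^{1/2}$ in both the objective and the constraint. Bai and Jin (2024) preserved finite-sample validity after data-driven model choice. Bai and Jin (2026) characterized asymptotically optimal scores. For a related selection problem, Solomon et al. (2026) bounded the loss of power, under regularity conditions, by $(\log n/n)^{1/2}$ plus a model estimation term.

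In classification, rates faster than $(d/n)^{1/2}$ usually require a margin condition (Tsybakov, 2004; Massart and Nédélec, 2006). Clémençon and Vayatis (2007) obtained the rate $n^{-2/3}$ for finding the best instances under such a condition. The work closest to ours in spirit is Bousquet and Zhivotovskiy (2021). They dispense with margin conditions by adding a rewarded option to abstain, which is used where near-minimizers disagree.

We show that the FDR needs no such modification. Because it is the expectation of a ratio, it has curvature of its own, and this curvature does the work of a margin condition. The benefit of randomization for FDR control under a known model has been studied by Nie and Wu (2023); see Heller and Rosset (2021) for exactly optimal policies. To our knowledge, its effect on the rate of learning has not been identified before. We make three contributions.

1. **The minimax rate.** For fixed $a$ and $r$, a procedure based on bagging has exact FDR control and regret of order at most $(d/n)^{2/3}+n^{-1/2}$, with no logarithmic factor. A matching lower bound holds for every class when $4\le d\le n$, $r\le(1-a)/2$ and the test sample is large. A small regret $\epsilon$ thus requires of order $d\epsilon^{-3/2}+\epsilon^{-2}$ labeled units, in place of $d\epsilon^{-2}$.

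2. **Limits of existing approaches.** In the same range, the rate $(d/n)^{1/2}$ cannot be beaten under the marginal FDR. For some classes it also cannot be beaten by any procedure that returns a region from the working model.

3. **Pretrained models.** If a pretrained model has excess logarithmic loss $K$, then for fixed $a$ and $r$ the regret relative to all measurable regions is of order at most $K^{2/3}+n^{-1/2}$, again with no margin condition.

Section 2 reviews power maximization and defines the benchmark. Section 3 presents the procedure and the main results. Section 4 treats covariate shift, and Section 5 concludes. All proofs are in the Supplementary Material at the end.

## 2 Selection by Empirical Power Maximization

We observe $5n$ labeled pairs $(X_i,Y_i)$, where $n\ge2$, and the covariates of $m$ test units. The factor 5 is a convenience that affects only constants. A unit is qualified if $Y>c$ for a known threshold $c$. For a region $G\subset\mathcal X$, write
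$$
T(G)=\Pr(X\in G,\,Y>c),\qquad V(G)=\Pr(X\in G,\,Y\le c),
$$
$$
b(G)=T(G)+V(G),\qquad \zeta(G)=V(G)/b(G),
$$
with $0/0=0$. A *mixture* $\mu$ is a finitely supported distribution on regions, and $T(\mu)$ and $\zeta(\mu)$ denote $\mu$-averages.

A *procedure* is any possibly randomized map from the observed data to a set of selected test units. Its FDR is the expected proportion of unqualified units among those selected. Its *yield* is the expected number of qualified units selected, divided by $m$. If we draw one region from $\mu$ and select all test units in it, then
$$
\mathrm{FDR}=\sum_G\mu(G)\,\zeta(G)\,[1-\{1-b(G)\}^m]\le\zeta(\mu),\qquad \mathrm{Yield}=T(\mu). \tag{1}
$$
The power of such a rule is its yield times $\{1-(1-\pi)^m\}/\pi$, where $\pi=\Pr(Y>c)$. Maximizing power and maximizing yield are therefore the same.

A working model $F(y\mid x;\theta)$ for the conditional distribution function generates the class $\mathcal C$ of regions $\{x:F(c\mid x;\theta)\le\eta\}$, indexed by $(\theta,\eta)$. Qin et al. (2025, Section 3.3) maximize the empirical version of $T(S)$ over $S\in\mathcal C$, subject to the empirical version of $\zeta(S)\le a$. We allow a general class $\mathcal C$. For $a,r\in(0,1)$, our benchmark is
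$$
\Pi_r(\mathcal C)=\sup\big\{T(\mu):\ \zeta(\mu)\le a,\ \mu\text{ is supported on }\{\varnothing\}\cup\{S\in\mathcal C:T(S)\ge r\}\big\}. \tag{2}
$$
The constraint is the limit of the FDR as $m\to\infty$. The constant $r$ excludes regions of negligible yield. In particular, $\Pi_r(\mathcal C)\ge T(S)$ for every $S\in\mathcal C$ with $\zeta(S)\le a$ and $T(S)\ge r$. The *regret* of a procedure is $\Pi_r(\mathcal C)-\mathrm{Yield}$.

## 3 Conformal Selection With Minimax Optimal Power

### 3.1 The Proposed Selection Procedure

We first describe the idea informally. Suppose that power maximization on two samples returns two regions, each with mass $b$ and with $\zeta=a$. Suppose they differ on a set of mass $2\delta$, on which $\Pr(Y\le c\mid X)=t>a$. Tossing a fair coin between their union and their intersection leaves the yield unchanged, but lowers $\zeta$ to
$$
a-(t-a)\,\delta^2/(b^2-\delta^2).
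$$
Disagreement of size $\delta$ is thus rewarded at order $\delta^2$. On the other hand, a maximizer that varies by only $\delta$ from sample to sample should overfit by only about $(\delta d/n)^{1/2}$. The largest value of $(\delta d/n)^{1/2}-\delta^2$ is of order $(d/n)^{2/3}$.

Algorithm 1 replaces the union and intersection by the level sets of a vote over half-samples, as in bagging (Breiman, 1996; Bühlmann and Yu, 2002). Put
$$
\rho=ar^2/4,\qquad \gamma=n^{-1/2}\log n,\qquad U(\mu)=T(\mu)\min\{1,a/\zeta(\mu)\},
$$
with $a/0=\infty$. Thus $U(\mu)$ is the yield of $\mu$ after it is mixed with $\varnothing$ to meet the FDR constraint.

**Algorithm 1: Bagged Power Maximization**

*Input:* five blocks of $n$ labeled units, the test covariates, a class $\mathcal C$, and constants $a,r$.

1. Pair the $i$th units of blocks 1 and 2. Each $\varepsilon\in\{-1,1\}^n$ picks one unit from every pair. Let $T_\varepsilon,V_\varepsilon$ be the empirical versions of $T,V$ on this half-sample. For $k=1,\dots,n$, let
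$$
A_{k,\varepsilon}\in\arg\min_{S\in\mathcal C}\ \max\{k/n-T_\varepsilon(S),\ V_\varepsilon(S)\},
$$
with ties broken using only that half-sample. Draw $n$ independent uniform sign vectors $\varepsilon$, and let $f_k(x)$ be the fraction of them for which $x\in A_{k,\varepsilon}$. Let $\mathcal G$ consist of $\varnothing$, $\mathcal X$ and the regions $\{f_k>l/n\}$ for $1\le k\le n$ and $0\le l<n$. Let $\mathcal G'=\{G\cup G',\,G\cap G':G,G'\in\mathcal G\}$.

2. Let hats denote empirical versions on block 3. Solve two linear programs.
   - $\mu_1$ maximizes $\widehat T(\mu)$ over mixtures on $\{\varnothing\}\cup\{G\in\mathcal G:\widehat T(G)\ge\rho/2\}$, subject to $\widehat\zeta(\mu)\le a$.
   - $\mu_2$ maximizes $\widehat T(\mu)$ over mixtures on $\{\varnothing\}\cup\{G\in\mathcal G':\widehat b(G)\ge\rho/32\}$, subject to $\widehat\zeta(\mu)\le(a-\gamma)_+$.

3. Let $\widehat\mu$ be whichever of $\mu_1,\mu_2$ has the larger empirical value of $U$ on block 4.

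4. On block 5, set $\widetilde\zeta(\varnothing)=0$ and, for $G\ne\varnothing$,
$$
\widetilde\zeta(G)=\frac{1+\#\{i:X_i\in G,\ Y_i\le c\}}{1+\#\{i:X_i\in G\}}.
$$

*Output:* with probability $\min\{1,a/\widetilde\zeta(\widehat\mu)\}$, draw $G\sim\widehat\mu$ and select the test units in $G$. Otherwise select none.

The algorithm does not need to know the dimension of $\mathcal C$.

### 3.2 Minimax Optimality

**Condition 1.** (i) The labeled and test units are i.i.d. (ii) The nonempty class $\mathcal C$ is fixed in advance and has Vapnik–Chervonenkis (VC) dimension at most $d$, where $d\ge1$. (iii) Singletons, suprema over $\mathcal C$ and the choices in Algorithm 1 are measurable.

Nothing is assumed about the relation between $\mathcal C$ and the distribution of $(X,Y)$.

**Theorem 1.** *Suppose Condition 1 holds. For all $n\ge2$ and $m\ge1$, Algorithm 1 has $\mathrm{FDR}\le a$ and*
$$
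\Pi_r(\mathcal C)-\mathrm{Yield}\le C\{(d/n)^{2/3}+n^{-1/2}\},
$$
*where $C$ depends only on $a$ and $r$.*

When $d\le n^{1/4}$, the bound is of order $n^{-1/2}$ and does not depend on the size of the model. The next theorem shows that both terms are necessary, even for procedures that use the test covariates jointly.

**Theorem 2.** *Suppose Condition 1 holds, $\mathcal C$ has VC dimension exactly $d$, $4\le d\le n$, and $r\le(1-a)/2$. There are constants $C=C(a)$ and $m_0=m_0(a,d,n)$ such that the following holds for $m\ge m_0$. Every procedure with $\mathrm{FDR}\le a$ under all distributions satisfies*
$$
\Pi_r(\mathcal C)-\mathrm{Yield}\ge C^{-1}\{(d/n)^{2/3}+n^{-1/2}\}
$$
*under some distribution.*

### 3.3 Limits of Empirical Power Maximization

The exponent $2/3$ depends on two features: the FDR is an expected ratio, and Algorithm 1 may leave the class $\mathcal C$. Neither can be given up in general. Let mFDR denote the expected number of false selections divided by the expected number of selections.

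**Theorem 3.** *Suppose Condition 1 holds, $4\le d\le n$ and $r\le(1-a)/2$. There are constants $C=C(a)$ and $m_0=m_0(a,d,n)$ such that the following hold for $m\ge m_0$, with $\Delta_n=C^{-1}(d/n)^{1/2}$.*

*(i) For every class of VC dimension $d$ and every procedure, there is a distribution under which the regret is at least $\Delta_n$ or $\mathrm{mFDR}\ge a+\Delta_n$.*

*(ii) If $\mathcal X$ has at least $d$ points, some working model generates a class $\mathcal C\ni\varnothing$ of VC dimension at most $d$ with the following property. For every procedure that selects the test units in a data-dependent, possibly random, member of $\mathcal C$, there is a distribution under which the regret is at least $\Delta_n$ or $\mathrm{FDR}\ge a+\Delta_n$.*

Part (ii) covers empirical power maximization with any adjustment of its level or its error function. Both parts are proved against a single nonrandom region, so the separation does not come from allowing mixtures in (2).

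### 3.4 Selection With a Pretrained Model

The same curvature limits the damage done by an inaccurate pretrained model $\widehat F$, which we treat as fixed. Put
$$
\psi(x)=\Pr(Y>c\mid X=x)^{1/2},\qquad \widehat\psi(x)=\{1-\widehat F(c\mid x)\}^{1/2}.
$$
Let $\delta_q$ be the $L_q$ norm of $\widehat\psi(X)-\psi(X)$, and let $\mathcal A$ be the class of all measurable regions.

**Theorem 4.** *Run Algorithm 1 with the class of regions $\{\widehat\psi>u\}$, $u\in\mathbb R$, and with input $ar^2/4$ in place of $r$. Under Condition 1, $\mathrm{FDR}\le a$ and, for every $1\le q\le\infty$,*
$$
\Pi_r(\mathcal A)-\mathrm{Yield}\le C\{\delta_q^{2q/(q+1)}+n^{-1/2}\},
$$
*where $C$ depends only on $a$ and $r$, and the exponent is 2 when $q=\infty$.*

Let $K$ be the excess logarithmic loss of $\widehat F$ for predicting $I(Y>c)$. The squared Hellinger distance is at most the Kullback–Leibler divergence, so $\delta_2^2\le K$. The bound with $q=2$ is then at most $C(K^{2/3}+n^{-1/2})$.

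## 4 Conformal Selection Under Covariate Shift

Suppose the labeled and test samples are independent and each i.i.d., with the same conditional law of $Y$ given $X$. Suppose also that the test covariate law has a known density $w\le B$ with respect to the labeled covariate law. As in Park et al. (2022), keep each labeled unit with probability $w(X_i)/B$. Run Algorithm 1 on five equal blocks of the retained units, and select nothing if fewer than ten are retained.

**Corollary 1.** *Under these assumptions and Condition 1(ii)–(iii), $\mathrm{FDR}\le a$. The regret under the test distribution is at most $C\{(Bd/n)^{2/3}+(B/n)^{1/2}\}$, where $C$ depends only on $a$ and $r$.*

## 5 Concluding Remarks

For a large working model, maximizing power under FDR control is statistically easier than uniform convergence suggests. An empirical maximizer can overfit badly only when it is unstable, and under the FDR its instability can be converted into power.

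The gain uses randomization shared by the whole test sample, and the FDR guarantee averages over it. Theorem 3(i) shows that a user who requires marginal FDR control cannot have this gain.

Our results are theoretical. The constants are not optimized, and the sharp dependence on $a$ and $r$ remains open. The benchmark (2) ignores the additional power available when $m$ is small. Finally, Algorithm 1 makes $n^2$ calls to an empirical optimizer over $\mathcal C$, which may be costly.

## Supplementary Material

### S1 Preliminaries

Throughout, $C$ denotes a constant that depends at most on $a$ and $r$ and may change between appearances. Write $h=d/n$ and $R_n=h^{2/3}+n^{-1/2}$. Since the regret is at most 1, in the upper bounds we may assume that $h\le1$ and that $n$ exceeds a constant.

We use Hoeffding's and Bernstein's inequalities, symmetrization, the contraction principle (Ledoux and Talagrand, 1991), and two further standard facts.

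**(F1)** Let $\mathcal D$ be a family of subsets of $\{1,\dots,N\}$ of VC dimension at most $d$, and let $\varepsilon_i$ be independent uniform signs. For $0<t\le1$,
$$
\Big\|\max_{D\in\mathcal D,\,|D|\le tN}\Big|\sum_{i\in D}\varepsilon_i\Big|\Big\|_2\le C\{dNt\log(e/t)\}^{1/2}.
$$
This is the chaining bound (van der Vaart and Wellner, 1996, Section 2.2) with the covering numbers of Haussler (1995).

**(F2)** (Sudakov–Fernique; Vershynin, 2018, Section 7.2.) If two centered Gaussian vectors satisfy $\mathbb E(Z_i-Z_j)^2\le \mathbb E(Z'_i-Z'_j)^2$ for all $i,j$, then $\mathbb E\max_i Z_i\le\mathbb E\max_i Z'_i$.

**Lemma 1.** *Let $\mathcal H$ be a family of regions containing $\varnothing$, and let $a'>0$. Let $\Pi$ be the supremum of $T(\mu)$ over mixtures on $\mathcal H$ with $\zeta(\mu)\le a'$. There are $L\ge0$ and $0\le\lambda\le1/a'$ such that $\Pi=L+\lambda a'$ and*
$$
T(G)\le L+\lambda\zeta(G) \tag{3}
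$$
*for all $G\in\mathcal H$.*

*Proof.* As a function of the level, the supremum is concave and nondecreasing on $[0,\infty)$, with values in $[0,1]$. Let $\lambda$ be its right derivative at $a'$, and put $L=\Pi-\lambda a'$. The supporting line inequality at level $\zeta(G)$ gives (3). Taking $G=\varnothing$ gives $L\ge0$, and hence $\lambda\le1/a'$. ∎

The next lemma expresses the curvature of the FDR. Put $\kappa=\rho/2$.

**Lemma 2.** *Let $L\ge0$ and $0\le\lambda\le1/a$. Let $S$ be a region with $T(S)\ge r$ and $\Delta:=T(S)-\lambda\zeta(S)-L>0$. Define $s=\lambda(L+\lambda)/\{b(S)+\lambda\}^2$ and*
$$
\begin{aligned}
W(G)&=T(S)-T(G)+s\{b(G)-b(S)\}\\
&=(1-s)\{T(S)-T(G)\}+s\{V(G)-V(S)\}.
\end{aligned}
$$
*Then $0\le s\le1$. If a region $G$ satisfies (3) or has $T(G)<\rho$, then*
$$
\kappa\big[\Delta+s\{b(G)-b(S)\}^2\big]\le W(G)\le1 .
$$

*Proof.* Write $T_0=T(S)$, $b_0=b(S)$, $b=b(G)$, $J=L+\lambda$ and $\phi(x)=x/(x+\lambda)$ for $x>0$. Since $\zeta=1-T/b$ on regions of positive mass,
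$$
T_0-J\phi(b_0)=\phi(b_0)\Delta,\qquad \phi(b_0)\ge ar/2 .
$$
Hence $s=J\phi'(b_0)\le T_0\lambda/\{b_0(b_0+\lambda)\}\le1$. This gives $W\le1$, and also $T_0-sb_0\ge T_0\phi(b_0)\ge2\rho$.

If $T(G)<\rho$, then $W(G)\ge T_0-sb_0-\rho\ge\rho$. This suffices because $\Delta+s(b-b_0)^2\le2$.

Otherwise $b>0$, and (3) says that $T(G)\le J\phi(b)$. The identity
$$
\phi(b)=\phi(b_0)+\phi'(b_0)(b-b_0)-\phi'(b_0)\frac{(b-b_0)^2}{b+\lambda}
$$
gives $W(G)\ge\phi(b_0)\Delta+s(b-b_0)^2/(b+\lambda)$. Both $\phi(b_0)$ and $1/(b+\lambda)$ are at least $ar/2\ge\kappa$. ∎

### S2 Overfitting Is Bounded by the Spread of the Vote

The paired half-samples below are a standard device; see Steinke and Zakynthinou (2020). Grouping points by the frequency of their votes follows an idea of Aden-Ali et al. (2024) for noiseless classification, where bagging is known to be optimal (Larsen, 2023).

**Lemma 3.** *Let $\nu$ be $T$ or $V$, and let $A_\varepsilon\in\mathcal C$ depend only on half-sample $\varepsilon$. Write $\mathbb E_\varepsilon$ for the average over all sign vectors, and put $f(x)=\mathbb E_\varepsilon I(x\in A_\varepsilon)$. Let $\sigma^2$ be the variance of $\nu(\{f>u\})$ when $u$ is uniform on $(0,1)$. Then*
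$$
\big|\mathbb E_\varepsilon\{\nu_\varepsilon(A_\varepsilon)-\nu(A_\varepsilon)\}\big|\le C(h\sigma)^{1/2}+\xi
$$
*for a random variable $\xi\ge0$ with $\mathbb E\xi\le CR_n$.*

*Proof.* Let $\chi(u)=\min(u,1-u)^{3/4}$. We first show that, given the data, for any points $x_1,\dots,x_n$ and weights $g_i\in\{0,1\}$,
$$
\Big|\mathbb E_\varepsilon\sum_i\varepsilon_ig_iI(x_i\in A_\varepsilon)\Big|\le C\Big\{d\sum_ig_i\chi(f(x_i))\Big\}^{1/2}. \tag{4}
$$
Since $\mathbb E_\varepsilon\varepsilon_i=0$, we may subtract $I\{f(x_i)>1/2\}$ from each indicator. The result is $\pm I(i\in D_\varepsilon)$, with a sign depending only on $i$, where
$$
D_\varepsilon=\{i:x_i\in A_\varepsilon\triangle\{f>1/2\}\}.
$$
These sets lie in a fixed family of VC dimension at most $d$. Moreover $p_i:=\Pr_\varepsilon(i\in D_\varepsilon)=\min\{f(x_i),1-f(x_i)\}$. Absorb the fixed signs into $\varepsilon$.

For $l\ge1$, let $B_l=\{i:g_i=1,\ 2^{-l-1}<p_i\le2^{-l}\}$ and $N_l=|B_l|$. Indices with $p_i=0$ contribute nothing. Let $\Gamma_l$ be the maximum of
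$$
\Big|\sum_{i\in D}\varepsilon_i\Big|\Big/(|D|/N_l)^{0.4}
$$
over the nonempty traces $D$ of the family on $B_l$. The right side of (F1) is at most $C(dN)^{1/2}t^{0.45}$. Summing over the ranges $2^{-j-1}<|D|/N_l\le2^{-j}$, $j\ge0$, therefore gives $\|\Gamma_l\|_2\le C(dN_l)^{1/2}$. By the Cauchy–Schwarz and Jensen inequalities,
$$
\mathbb E_\varepsilon\Big|\sum_{i\in D_\varepsilon\cap B_l}\varepsilon_i\Big|\le\|\Gamma_l\|_2\big\{\mathbb E_\varepsilon(|D_\varepsilon\cap B_l|/N_l)^{0.8}\big\}^{1/2}\le C(dN_l)^{1/2}2^{-0.4l}.
$$
Another application of Cauchy–Schwarz bounds the sum over $l$ by $C(d\sum_lN_l2^{-3l/4})^{1/2}$. This proves (4).

Now let $g=I(Y>c)$ if $\nu=T$, and $g=I(Y\le c)$ if $\nu=V$. Decompose
$$
\nu_\varepsilon(A_\varepsilon)-\nu(A_\varepsilon)=(\nu_\varepsilon-\nu_{-\varepsilon})(A_\varepsilon)+(\nu_{-\varepsilon}-\nu)(A_\varepsilon).
$$
The last term has expected absolute value at most $n^{-1/2}$, because $A_\varepsilon$ is independent of half-sample $-\varepsilon$. Applying (4) to each of blocks 1 and 2 gives
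$$
|\mathbb E_\varepsilon(\nu_\varepsilon-\nu_{-\varepsilon})(A_\varepsilon)|\le C\big[h\,P_{2n}\{g\chi(f)\}\big]^{1/2}, \tag{5}
$$
where $P_{2n}$ is the empirical law of the two blocks.

To pass to the true law $P$, let $\tau=h^{1/2}$ and $\chi_\tau(u)=\min\{\chi(u),\tau^{-1/4}\min(u,1-u)\}$. This function vanishes at 0, is $\tau^{-1/4}$-Lipschitz, and satisfies $\chi-\tau^{3/4}\le\chi_\tau\le\chi$. The function $f$ lies in the convex hull of the indicators of $\mathcal C$, which has the same Rademacher average as $\mathcal C$. By symmetrization, contraction and (F1) with $t=1$, the supremum of $|(P_{2n}-P)\{g\chi_\tau(\cdot)\}|$ over this hull has mean at most $C\tau^{-1/4}h^{1/2}$. Hence
$$
P_{2n}\{g\chi(f)\}\le P\{g\chi(f)\}+\xi',\qquad \xi'\ge0,\quad \mathbb E\xi'\le Ch^{3/8}.
$$
Finally, $\chi'$ is square integrable on $(0,1)$ and has integral zero, so
$$
P\{g\chi(f)\}=\int_0^1\chi'(u)\,\nu(\{f>u\})\,du\le\|\chi'\|_2\,\sigma .
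$$
Substitute these bounds in (5), and note that $\mathbb E(h\xi')^{1/2}\le Ch^{11/16}\le Ch^{2/3}$. ∎

### S3 Proof of Theorem 1

We first show that the list $\mathcal G$ is nearly as good as $\mathcal C$. We then show that choosing from the list costs only $n^{-1/2}$.

**Proposition 1.** $\mathbb E\,\Pi_\rho(\mathcal G)\ge\Pi_r(\mathcal C)-CR_n$.

*Proof.* Let $(L,\lambda)$ be the random pair that Lemma 1 gives for $\Pi_\rho(\mathcal G)$. Put $\Delta(S)=T(S)-\lambda\zeta(S)-L$. Any $\mu$ that is feasible in (2) satisfies
$$
T(\mu)\le\Pi_\rho(\mathcal G)+\sum_S\mu(S)\Delta(S),
$$
and $\Delta(\varnothing)\le0$. It therefore suffices to prove $\mathbb E\Delta(S)_+\le CR_n$ for each fixed $S\in\mathcal C$ with $T(S)\ge r$.

Take $k=\lceil nb(S)\rceil$ and $A_\varepsilon=A_{k,\varepsilon}$. Put
$$
z_\varepsilon=|T_\varepsilon(S)-T(S)|+|V_\varepsilon(S)-V(S)|+1/n,
$$
so that $\mathbb Ez_\varepsilon\le Cn^{-1/2}$. The objective in Step 1 is at most $V(S)+z_\varepsilon$ at $S$, and hence also at $A_\varepsilon$. Thus
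$$
T_\varepsilon(A_\varepsilon)\ge T(S)-z_\varepsilon,\qquad V_\varepsilon(A_\varepsilon)\le V(S)+z_\varepsilon. \tag{6}
$$

For $u$ uniform on $(0,1)$, let $G_u=\{f_k>u\}$, which belongs to $\mathcal G$. Let $\bar T,\sigma_T^2$ be the mean and variance of $T(G_u)$, and define $\bar V,\sigma_V^2$ likewise. If $f_k$ is replaced by the exact average $f$ of Lemma 3, the means become $\mathbb E_\varepsilon T(A_\varepsilon)$ and $\mathbb E_\varepsilon V(A_\varepsilon)$. This replacement changes each of the four quantities by at most $4P|f_k-f|$, and $\mathbb E\,P|f_k-f|\le n^{-1/2}$.

Young's inequality gives $C(h\sigma)^{1/2}\le\kappa\sigma^2/10+C'h^{2/3}$, with $C'$ depending only on $a$ and $r$. So (6) and Lemma 3 imply
$$
T(S)-\bar T\le\kappa\sigma_T^2/10+\xi,\qquad \bar V-V(S)\le\kappa\sigma_V^2/10+\xi, \tag{7}
$$
for a new $\xi\ge0$ with $\mathbb E\xi\le CR_n$.

Suppose $\Delta=\Delta(S)>0$. Lemma 2 applies to every $G_u$. With
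$$
M=\int_0^1W(G_u)\,du,\qquad v=\int_0^1\{b(G_u)-b(S)\}^2du,
$$
it gives $M\ge\kappa(\Delta+sv)$.

The regions $G_u$ are nested, so $|V(G_u)-V(G_{u'})|\le|b(G_u)-b(G_{u'})|$. Hence $\sigma_V^2\le v$. Also $T(G_u)-T(S)=s\{b(G_u)-b(S)\}-W(G_u)$ and $0\le W(G_u)\le1$, so $\sigma_T^2\le2sv+2M$. By (7) and the second expression for $W$,
$$
M\le\frac{\kappa}{10}(\sigma_T^2+s\sigma_V^2)+\xi\le\frac\kappa{10}(2M+3sv)+\xi\le\frac M2+\xi .
$$
Therefore $\Delta\le M/\kappa\le2\xi/\kappa$. ∎

From now on, condition on $\mathcal G$. Let $\mathcal E$ be the event that the following hold on block 3 for all $G\in\mathcal G'$:

- $|\widehat T(G)-T(G)|\le\gamma$ and $|\widehat b(G)-b(G)|\le\gamma$;
- $|\widehat\zeta(G)-\zeta(G)|\le\gamma$ whenever $b(G)\ge\rho/64$;
- $|\widehat T(G^c)-T(G^c)|\le\gamma T(G^c)^{1/2}+\gamma^2$.

Since $|\mathcal G'|\le Cn^4$ and $n\gamma^2=\log^2n$, Hoeffding's and Bernstein's inequalities give $\Pr(\mathcal E^c)\le C/n$. On $\mathcal E$, every nonempty region used by $\mu_1$ has $T\ge\rho/4$, and every nonempty region used by $\mu_2$ has $b\ge\rho/64$.

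We will use the following observation.

**(O)** For a fixed mixture whose nonempty regions have $b\ge\rho/64$, the estimates of $T$, $\zeta$ and $U$ from one block, and the estimate $\widetilde\zeta$, have mean absolute error at most $Cn^{-1/2}$.

For $T$, $\zeta$ and $\widetilde\zeta$ this follows from binomial variances. For $U$ it follows because $U$ is a Lipschitz function of $(T,\zeta)$.

**Proposition 2.** *Given $\mathcal G$, we have $\mathbb E\max\{U(\mu_1),U(\mu_2)\}\ge\Pi_\rho(\mathcal G)-Cn^{-1/2}$.*

*Proof.* Let $\mu_1^*$ attain $\Pi_1=\Pi_\rho(\mathcal G)$. Let $\mathcal H=\{\varnothing\}\cup\{G\in\mathcal G':b(G)\ge\rho/16\}$. Let $\mu_2^*$ attain the largest yield $\Pi_2$ among mixtures on $\mathcal H$ with $\zeta\le a-2\gamma$. Lemma 1 gives $\Pi_2=L+\lambda(a-2\gamma)$ with $\lambda\le2/a$, and
$$
\mathrm{gap}(G):=L+\lambda\zeta(G)-T(G)\ge0\qquad\text{for }G\in\mathcal H .
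$$
Averaging over $\mu_1^*$ gives $\Pi_1\le\Pi_2+2\lambda\gamma$.

On $\mathcal E$, the mixture $\mu_2^*$ is feasible in the second program, and $\zeta(\mu_2)\le a$. Hence
$$
U(\mu_2)=T(\mu_2)\ge\Pi_2-2\gamma. \tag{8}
$$
Put $\beta=(\log n)^{-2}$. We distinguish three cases, which do not depend on block 3.

*Case 1: $\Pi_2\ge\Pi_1+2\gamma$.* The claim follows from (8).

*Case 2: $\lambda\le\beta$.* Since $\mathcal X\in\mathcal H$, we have $T(\mathcal X)\le L+\lambda\le\Pi_2+\beta$. On $\mathcal E$, by (8), the average of $T(G^c)$ is at most $\beta+2\gamma\le2\beta$ under both $\mu_2$ and $\mu_2^*$. For either mixture $\mu$, the last property of $\mathcal E$ and Jensen's inequality give
$$
|(\widehat T-T)(\mu)-(\widehat T-T)(\mathcal X)|\le\gamma(2\beta)^{1/2}+\gamma^2\le Cn^{-1/2}.
$$
Since $\widehat T(\mu_2)\ge\widehat T(\mu_2^*)$, it follows that $U(\mu_2)\ge\Pi_2-Cn^{-1/2}\ge\Pi_1-Cn^{-1/2}$.

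*Case 3: $\lambda>\beta$ and $\Pi_2<\Pi_1+2\gamma$.* On $\mathcal E$, mixing $\mu_1^*$ with $\varnothing$ makes it feasible in the first program. Hence
$$
\widehat U(\mu_1)=\widehat T(\mu_1)\ge\widehat U(\mu_1^*)\ge\Pi_1-C\gamma .
$$
Also $\zeta(\mu_1)\le a+\gamma$, so the $\mu_1$-average of the gap is at most $C\gamma$. Define the nonrandom family
$$
\mathcal N=\{G\in\mathcal G:T(G)\ge\rho/4,\ \mathrm{gap}(G)\le\gamma^{1/2}\}.
$$
By Markov's inequality, $\mu_1$ gives mass at most $C\gamma^{1/2}$ to nonempty regions outside $\mathcal N$. Let $Z$ be the maximum of $|\widehat T-T|+|\widehat V-V|$ over $\mathcal N$, with $Z=0$ if $\mathcal N$ is empty. Then, on $\mathcal E$,
$$
U(\mu_1)\ge\widehat U(\mu_1^*)-C(Z+\gamma^{3/2}).
$$
We have $U(\mu_1^*)=\Pi_1$ and $\gamma^{3/2}\le Cn^{-1/2}$. By (O), it remains to prove $\mathbb EZ\le Cn^{-1/2}$. We do so by showing that $\mathcal N$ is almost nested.

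For any region, put $Q=b\cdot\mathrm{gap}=Lb+\lambda V-Tb$. Take $G,G'\in\mathcal N$, and write $D=G\setminus G'$, $D'=G'\setminus G$ and $H=G\cap G'$. Since $G\cup G'\in\mathcal H$, expanding the products gives
$$
\begin{aligned}
T(D)b(D')+T(D')b(D)&=Q(G)+Q(G')-Q(G\cup G')-Q(H)\\
&\le2\gamma^{1/2}-Q(H).
\end{aligned}
$$
If $b(H)<\rho/16$, the left side is at least $2(3\rho/16)^2$ and the right side is at most $2\gamma^{1/2}+(\rho/16)^2$. This is impossible for large $n$. Thus $H\in\mathcal H$, $Q(H)\ge0$, and $T(D)b(D')\le2\gamma^{1/2}$. Next,
$$
\gamma^{1/2}\ge Q(G)-Q(H)=\{L+\lambda-T(G)\}\,b(D)-\{\lambda+b(H)\}\,T(D).
$$
Here $L+\lambda-T(G)\ge\lambda\{1-\zeta(G)\}\ge\beta\rho/4$. Multiplying by $b(D')$ gives $\beta\,b(D)b(D')\le C\gamma^{1/2}$. Hence $\min\{b(D),b(D')\}\le\beta$ for large $n$. Consequently, on $\mathcal E$,
$$
\widehat b(G\triangle G')\le b(G\triangle G')+2\gamma\le|b(G)-b(G')|+3\beta. \tag{9}
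$$

By symmetrization with standard normal multipliers $z_i$, it suffices to show that $\mathbb E\max_{\mathcal N}|Z_G|\le C$. Here $Z_G=n^{-1/2}\sum_iz_ig_iI(X_i\in G)$, and $g_i$ is $I(Y_i>c)$ or $I(Y_i\le c)$.

Given data in $\mathcal E$, (9) shows that the increments of $Z_G$ are dominated by those of $\mathbb B(b(G))+(2\beta)^{1/2}z'_G$. Here $\mathbb B$ is a Brownian motion, and the $z'_G$ are independent standard normals. By (F2),
$$
\mathbb E\big(\max_{\mathcal N}Z_G\mid\text{data}\big)\le1+(4\beta\log|\mathcal N|)^{1/2}\le C .
$$
The same bound holds for $\max|Z_G|$, since the process is symmetric and has variances at most 1. Off $\mathcal E$, the conditional mean is at most $C(\log n)^{1/2}$, and $\Pr(\mathcal E^c)\le C/n$. ∎

*Completion of the proof of Theorem 1.* Applying (O) to blocks 4 and 5 on $\mathcal E$, we get
$$
\mathrm{Yield}\ge\mathbb EU(\widehat\mu)-Cn^{-1/2}\ge\mathbb E\max\{U(\mu_1),U(\mu_2)\}-Cn^{-1/2}.
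$$
Propositions 1 and 2 now give the regret bound.

For the FDR, let $n\ge2$ be arbitrary and condition on $\widehat\mu$. We may assume $\zeta(\widehat\mu)>0$. Given that $k$ units of block 5 fall in $G$, the number of unqualified ones is binomial with parameters $k$ and $\zeta(G)$. The inverse moment identity for the binomial law, used also by Benjamini, Krieger and Yekutieli (2006), gives
$$
\mathbb E\{\zeta(G)/\widetilde\zeta(G)\mid k\}=1-\{1-\zeta(G)\}^{k+1}\le1 .
$$
Apply Jensen's inequality with weights $\widehat\mu(G)\zeta(G)/\zeta(\widehat\mu)$ on the regions with $\zeta(G)>0$. This gives
$$
\frac{\zeta(\widehat\mu)}{\widetilde\zeta(\widehat\mu)}\le\sum_G\frac{\widehat\mu(G)\zeta(G)}{\zeta(\widehat\mu)}\cdot\frac{\zeta(G)}{\widetilde\zeta(G)}.
$$
By (1), $\mathrm{FDR}\le a\,\mathbb E\{\zeta(\widehat\mu)/\widetilde\zeta(\widehat\mu)\}\le a$. ∎

### S4 Proofs of Theorems 2 and 3

In this section, constants depend only on $a$.

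**Reduction.** In each construction, $X$ has a fixed law on finitely many points, and only $\ell(x)=\Pr(Y\le c\mid X=x)$ varies. The test covariates thus carry no information about $\ell$.

For any procedure, let $\varphi(x)$ be the fraction of the test units at $x$ that it selects. Extend $T,V,b,\zeta$ to such fractional regions, so that for example $V(\varphi)=\sum_x\Pr(X=x)\varphi(x)\ell(x)$. Given the observed data and the selection, the expected false discovery proportion is $\zeta(\varphi)$ computed with the test frequencies in place of $\Pr(X=x)$. The same holds for $T$, $V$ and $b$.

The ratios of these frequencies to the probabilities tend to 1. Hence, as $m\to\infty$ and uniformly over procedures,
$$
\mathrm{FDR}=\mathbb E\zeta(\varphi)+o(1),\qquad \mathrm{Yield}=\mathbb ET(\varphi)+o(1),
$$
and likewise for $V$ and $b$. We omit these $o(1)$ terms, which are absorbed by taking $m\ge m_0$.

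**First construction.** Let $k=\lfloor(d-2)/2\rfloor\ge d/5$. Take shattered points $x_0$, $x_\infty$ and $x_i^\pm$, $1\le i\le k$. Put
$$
t=1-(1-a)^2/4,\qquad \lambda=\frac{1-t}{2(t-a)}\le\frac{1-a}6,\qquad 0<\delta,\tau\le\frac{a(1-a)^2}{8} .
$$
Give mass $1/2-\delta$ to each of $x_0$ and $x_\infty$, and mass $\delta/k$ to each $x_i^\pm$. For $v\in\{-1,1\}^k$, set
$$
\ell(x_\infty)=1,\qquad \ell(x_i^\pm)=t\mp v_i\tau,\qquad \ell(x_0)=\frac{a/2-(t-\tau)\delta}{1/2-\delta}\in[0,a].
$$
Call a point good if $\ell=t-\tau$ and bad if $\ell=t+\tau$. Let $S_v$ consist of $x_0$ and the good points. It has $\zeta(S_v)=a$ and $T(S_v)=T_0:=(1-a)/2$. So $\Pi_r(\mathcal C)\ge T_0$.

Let $e_1$ be the good mass that $\varphi$ omits and $e_2$ the bad mass that it includes. Put $e=e_1+e_2$ and $y=e_2-e_1$, so that $y^2\le\delta e$. We claim that
$$
\Lambda(\varphi):=T(\varphi)-\lambda\{\zeta(\varphi)-a\}\le T_0+y^2-\tau e. \tag{10}
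$$
Setting $\varphi(x_0)=1$ and then $\varphi(x_\infty)=0$ does not decrease $\Lambda$. For $\varphi\ne0$, this holds because $\ell$ is smallest at $x_0$ and equals 1 at $x_\infty$. For $\varphi=0$, it holds because $T(\{x_0\})\ge(1-a)/4\ge\lambda\ell(x_0)$. After this change,
$$
T(\varphi)=T_0+(1-t)y-\tau e,\qquad \zeta(\varphi)-a=\frac{(t-a)y+\tau e}{1/2+y}.
$$
Therefore $\Lambda-T_0\le(1-t)y^2/(1/2+y)-\tau e\le y^2-\tau e$, which proves (10).

We now use Assouad's argument. Flipping one $v_i$ changes the law of the labeled data by a Kullback–Leibler divergence of at most $Cn\delta\tau^2/k$. If $\delta\tau^2\le h/C_0$ for a large constant $C_0$, the total variation distance is at most $1/2$.

The $i$th pair contributes $(\delta/k)u$ to $e$ when $v_i=1$, and $(\delta/k)(2-u)$ when $v_i=-1$. Here $u=1-\varphi(x_i^+)+\varphi(x_i^-)\in[0,2]$. Averaging over $v$ gives
$$
2^{-k}\sum_v\mathbb E_ve\ge\delta/2. \tag{11}
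$$

*The term $h^{2/3}$ in Theorem 2.* Take $\tau=2\delta$, with $\delta$ a small constant multiple of $h^{1/3}$. FDR control and (10) give $\mathbb E_vT(\varphi)\le\mathbb E_v\Lambda\le T_0-\delta\,\mathbb E_ve$. By (11), the regret is at least $\delta^2/2$ for some $v$.

*Theorem 3(i).* Take $\delta=a(1-a)^2/8$, with $\tau$ a small constant multiple of $h^{1/2}$. The functional $\Lambda'=T-2\lambda(V-ab)$ is linear in $\varphi$, with coefficient $(1+2\lambda)\{t-\ell(x)\}$ per unit mass at $x$. Also $\Lambda'(S_v)=T_0$. Hence $\Lambda'(\varphi)\le T_0-\tau e$. By (11), for some $v$,
$$
T_0-\mathbb E_vT(\varphi)+2\lambda\,\mathbb E_v\{V(\varphi)-ab(\varphi)\}\ge\tau\delta/2 .
$$
Since $\mathbb E_vb(\varphi)\le1$, either the regret or $\mathrm{mFDR}-a$ is at least a constant multiple of $h^{1/2}$.

*Theorem 3(ii).* Keep these $\delta$ and $\tau$, and use any $2k+2$ distinct points. Let $\mathcal C$ consist of $\varnothing$, $\mathcal X$ and all the $S_v$. This class has VC dimension at most $k+1\le d$. It is generated by any working model in which $F(c\mid x;v)$ takes one value on $S_v$ and a larger value elsewhere.

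Every member of $\mathcal C$ satisfies $\Lambda\le T_0-\tau e$:

- For any $S_{v'}$, this is (10) with $y=0$.
- For $\varnothing$, we have $e=\delta$ and $\Lambda=\lambda a\le T_0-\tau\delta$.
- For $\mathcal X$, we have $e=\delta$ and $\zeta(\mathcal X)-a\ge(t-a)/2$. So $\Lambda\le T_0+(1-t)(\delta-1/4)-\tau\delta$.

By (11), for some $v$ the regret plus $\lambda(\mathrm{FDR}-a)$ is at least $\tau\delta/2$. This completes the proof of Theorem 3.

**Second construction.** It remains to obtain the term $n^{-1/2}$ in Theorem 2. Give mass $1/2$ to each of two shattered points $x_1,x_2$. Let $\tau$ be a small constant multiple of $n^{-1/2}$. Define two distributions $P_\pm$ by
$$
\ell(x_1)=a,\qquad \ell(x_2)=\ell_\pm=\frac{a(3-a)}{1+a}\pm\tau\in(a,1).
$$
The two laws of the labeled data are then within total variation distance $a/2$.

Replacing a nonzero $\varphi$ by $(1,z)$, where $z=\varphi(x_2)$, does not lower $T$ or raise $\zeta$. So we may assume that $\varphi$ is zero or has this form. For $\varphi=(1,z)$,
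$$
\frac{T(\varphi)}{\zeta(\varphi)}=K_\pm(z):=\frac{\{1-a+(1-\ell_\pm)z\}(1+z)}{2(a+\ell_\pm z)} .
$$
This is an affine function of $z$ plus $(1-a/\ell_\pm)^2/\{2(a+\ell_\pm z)\}$, so it is convex. Let $K_0=K_\pm(0)=(1-a)/(2a)$. Then
$$
K_\pm(1)=\frac{2}{a+\ell_\pm}-1=K_0\mp\alpha_\pm,\qquad \alpha_\pm\ge\tau/C .
$$
Thus $T(\varphi)\le\zeta_\pm(\varphi)(K_0\mp\alpha_\pm z)$ under $P_\pm$, and this also holds for $\varphi=0$.

The benchmark is at least $aK_0$, by using $\{x_1\}$. It is also at least $aK_\pm(1)$, by mixing $\{x_1,x_2\}$ with $\varnothing$. Under FDR control, the regrets under $P_+$ and $P_-$ are therefore at least
$$
\alpha_+\,\mathbb E_+\{z\zeta_+(\varphi)\}\qquad\text{and}\qquad\alpha_-\big[a-\mathbb E_-\{z\zeta_-(\varphi)\}\big].
$$
Since $0\le z\zeta_-\le z\zeta_+\le1$, we have $\mathbb E_-(z\zeta_-)\le\mathbb E_+(z\zeta_+)+a/2$. So one of the two regrets is at least $a\tau/(4C)$. Taking the worse of the two constructions proves Theorem 2. ∎

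### S5 Proofs of Theorem 4 and Corollary 1

*Proof of Theorem 4.* The class $\mathcal C$ of level sets is nested, so its VC dimension is at most 1. Put $\tau=\delta_q^{q/(q+1)}$, with $\tau=\delta_\infty$ if $q=\infty$. By Theorem 1, it suffices to show that $\Pi_r(\mathcal A)\le\Pi_\rho(\mathcal C)+C\tau^2$.

Take $(L,\lambda)$ from Lemma 1 for $\Pi_\rho(\mathcal C)$. As in Proposition 1, it is enough to prove that $\Delta=T(S)-\lambda\zeta(S)-L\le C\tau^2$ for every region $S$ with $T(S)\ge r$.

Suppose $\Delta>0$, and take $s$ and $W$ from Lemma 2. For every region $G$,
$$
W(G)=P\{(\psi^2-s)(I_S-I_G)\}\le P\big\{|\psi^2-s|\,I_{G\triangle\{\psi>\sqrt s\}}\big\}.
$$
Let $G_\pm=\{\widehat\psi>\sqrt s\mp\tau\}$, $D=G_+\setminus G_-$ and $z=|\widehat\psi-\psi|$. At any point of $G_\pm\triangle\{\psi>\sqrt s\}$, we have $|\psi-\sqrt s|\le\tau+z$. There are two possibilities.

- If $z\le\tau$, the point lies in $D$, and $|\psi^2-s|\le4\tau\sqrt s+4\tau^2$.
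- If $z>\tau$, then $|\psi^2-s|\le4z$.

By the choice of $\tau$, $P\{zI(z>\tau)\}\le\tau^2$. Hence $W(G_\pm)\le4\tau x+8\tau^2$, where $x=\sqrt s\,b(D)$.

On the other hand, $b(G_+)-b(G_-)=b(D)$, so Lemma 2 gives $W(G_+)+W(G_-)\ge\kappa(2\Delta+x^2/2)$. Therefore
$$
2\kappa\Delta\le8\tau x+16\tau^2-\kappa x^2/2\le(16+32/\kappa)\,\tau^2 .\qquad ∎
$$

*Proof of Corollary 1.* Given their number $N$, the retained units are i.i.d. from the test distribution, so Theorem 1 applies conditionally. The variable $N$ is binomial with mean $5n/B$. By Chebyshev's inequality, $\Pr\{N<5n/(2B)\}\le B/n$. This gives the regret bound when $n\ge10B$, and the bound is trivial otherwise. ∎
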